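# The Optimal Bitrate for Exact Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizers for maximum inner product search are compared by their recall at a given bitrate. Their guarantees, however, concern errors in inner products, and imply recall only when the top scores are well separated. In this work, we determine the bitrate that recall itself requires, with no assumption on the database. For $N$ vectors in dimension $d\ge C\log N$ and Gaussian queries,

$$\tfrac12\log_2\ln N+\log_2(1/\delta)+O(1)$$

bits per dimension suffice to return the exact maximizer with probability $1-\delta$, for any $\delta\ge 1/N$ and without reranking. For $\delta\le1/\ln\ln N$, we prove a lower bound that matches up to the additive constant. The upper bound extends to top-$k$ search, and to arbitrary queries perturbed by noise of relative size $\tau$ at a cost of $\log_2(1/\tau)$ more bits per dimension. The best margin-free bound known to us was $O(\log(N/\delta))$. Our method splits each vector into a local center, built from previously encoded vectors, and a residual, and it correlates the rounding errors across the database. With $O(\log^2N)$ extra bits per vector, indexing takes polynomial time and search takes $O(d+\log N)$ arithmetic operations per vector.

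## 1 Introduction

Recommendation, retrieval and classification with many labels all rely on maximum inner product search (MIPS). The input is a database $\mathbf X=\{x_i\}_{[N]}$ of $N\ge2$ distinct vectors in $\mathbb R^d$, and a query $q$ asks for $\arg\max_i q\cdot x_i$. Large systems keep only quantized vectors in memory, so they need to know how many bits a target recall costs.

Wu, Guo, Kumar and Simcha [25] observed that reconstruction error is a poor guide to this cost. The queries that reach a part of the database point in particular directions, so some errors matter much more than others. Their local orthogonal decomposition exploits this and improves recall in experiments. Their analysis treats inner product error for random centers. They suggest that the method helps most on adversarial instances, and leave the quantification open.

We ask how many bits the most adversarial database needs when every decomposition is allowed. The answer is that it needs no more than a random database, up to a constant number of bits per dimension.

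### 1.1 Background

- **Quantization scheme.** A randomized indexing algorithm maps $\mathbf X$ to a bit string. A deterministic search algorithm sees only this string and the query. The *bitrate* is the maximum length of the string divided by $N$. All codebooks and side information are counted.
- **IVFADC** [17]. Each vector is stored as a partition center plus a quantized residual. Asymmetric distance computation (ADC) scores the unquantized query against these codes.
- **Local orthogonal decomposition (LOD)** [25]. The component of a residual along one local direction is stored finely. The remainder is stored coarsely, with its own scale.
- **Smooth queries.** A query is *$\tau$-smooth* if $q\sim\mathcal N(q_0,I_d)$ for some $q_0$ and $\mathbb E\|q\|^2\le d/\tau^2$. Thus at least a fraction $\tau^2$ of its energy is noise, and its direction is otherwise arbitrary. The case $\tau=1$ is the *isotropic* query.

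We write $\log$ for $\log_2$, $B$ for the Euclidean unit ball, $\gamma$ for the standard Gaussian measure and $\Phi$ for the normal distribution function. The constant $C$ is absolute and may change from line to line.

### 1.2 Examples of Inner Product Gaps

Consider the gap between the two highest scores of an isotropic query.

For **random unit vectors** in high dimension, the gap is of order $1/\sqrt{\ln N}$. This suggests a relative precision of $\delta/\sqrt{\ln N}$, which is the bitrate in the abstract.

For a **regular $N$-gon** in some plane, the gap is of order $N^{-2}$. The residual of a vertex from its nearest neighbor has length of order $N^{-1}$, which is far larger. Only a combination of neighbors predicts the vertex at the scale of the gap.

For **nested tight clusters**, the gap can be arbitrarily small. Independent errors would need unbounded precision, although an error shared by a whole cluster does no harm inside it.

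A general database mixes these behaviors, in different directions and at up to $N$ different scales.

### 1.3 Contributions

- We give a scheme with a recall guarantee for every database, independent of margins, norms and aspect ratio (Theorem 1). One index serves all smooth queries, all $k$ and all subsets of the database.
- We prove a lower bound for arbitrary search algorithms that matches up to $O(1)$ bits per dimension (Theorem 2).
- We prove the geometric fact behind the upper bound (Lemma 2). In a random order, the distance of a vector from the convex hull of its predecessors is, in geometric mean, at most a constant times the scale of the error it can tolerate.

## 2 Related Work

**Inner product error.** Product quantization [17], LOD [25] and anisotropic quantization [14] reduce weighted forms of reconstruction error. Sharp or nearly sharp bounds on additive error appear in [1, 11, 21]. Threshold queries on random sources are studied in [16]. Additive error does not identify the maximizer in the last two examples above.

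**Recall under margins.** Recent analyses preserve a ranking when its score gaps exceed the quantization error [6, 26, 27]. Diakonikolas, Iakovidis and Ma [9] show that margins can be arbitrarily small even for Gaussian queries. Without margins, the best bound we know comes from counting sign patterns [24]. It gives $O(\log(N/\delta))$ bits per dimension for a known query distribution. Theorem 1 improves the dependence on $N$ exponentially for smooth queries.

**Encoding vectors jointly.** The closest theoretical work is by Indyk and Wagner [15], who store displacements along a cluster tree and let separated clusters move as a whole. They return a $(1+\epsilon)$-approximate nearest neighbor, which need not be the true one. Douze, Sablayrolles and Jégou [10] reconstruct a vector by regression on its graph neighbors, without a recall guarantee.

**Techniques.** Error feedback through a triangular matrix goes back to Babai [4] and is used in weight quantization [7]. Our determinant maximization is modeled on Lewis's position [19] and Ball's volume estimate for zonoids [5]. Lemma 1 is related to Nazarov's perimeter bound [20]. Lemma 3(a) uses random sketches of convex programs [12, 22]. Lemma 3(b) uses Macbeath regions and polarity, in the spirit of [2].

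## 3 Methods

Fix $\delta,\tau\in[1/N,1]$ and a sufficiently small absolute constant $\varepsilon_0$. We use the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $D$ | $d+1$ | lifted dimension |
| $T$ | $\lceil2\sqrt{\ln N}\rceil$ | size of a maximum of $N$ Gaussians |
| $R$ | $\sqrt d/\tau+2T$ | bound on the query norm |
| $\beta$ | largest power of two at most $\varepsilon_0\delta/(RT)$ | relative step size |
| $p$ | $e^{-13T^2}$ | exposure threshold |

Note that $N\le e^{T^2/4}$ and $p\ge N^{-C}$. After a preprocessing step that almost never changes a ranking (Section 6.4), we may assume

$$x_i\in\mathbb Z^d,\qquad \|x_i\|\le M/2,\qquad \log M\le(Nd)^C.$$

### 3.1 Choosing the Error Covariance

A *certificate* consists of $a_i\in\mathbb R^{N-1}$, $v_i\in\mathbb R^d$ and $\Psi_i\in\mathbb R$ such that, for all $i\ne j$,

$$\|v_i\|\le1,\qquad \sigma_{ij}:=\|a_i-a_j\|\le\Psi_j-\Psi_i-v_i\cdot(x_j-x_i).\tag{1}$$

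Its *volume* is $\Delta=|\det(a_1-a_N,\dots,a_{N-1}-a_N)|$. We choose a certificate with at least half the maximum volume.

The error of $x_i$ will be a small random linear image of $a_i$. Condition (1) ensures that such errors rarely change the top scores. A large volume lets us make them large, which saves bits. The certificate is not stored.

### 3.2 Lifting the Database

Choose offsets $\Theta_i$ such that every cell

$$P_i=\{q:\ q\cdot x_i-\Theta_i\ge q\cdot x_j-\Theta_j\ \text{ for all }j\}$$

has $\gamma(P_i)\ge1/(2N)$. Offsets giving measure exactly $1/N$ exist by [3]. Set

$$\psi_i=\Psi_i+\Theta_i/T,\qquad y_i=(x_i,-\psi_i)\in\mathbb R^D.$$

The extra coordinate makes every vector the maximizer for a sizable set of directions in $\mathbb R^D$. It is used to find centers and is ignored in scoring.

### 3.3 Uniform Quantization with Error Feedback

Relabel the vectors in a uniformly random order and translate so that $y_1=0$. After a rigid motion of $\mathbb R^{N-1}$, we have $a_1=0$ and $a_t=(a_{t2},\dots,a_{tt},0,\dots,0)$, where

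$$h_t:=a_{tt}=\operatorname{dist}\big(a_t,\operatorname{aff}(a_1,\dots,a_{t-1})\big),\qquad \prod_{t\ge2}h_t=\Delta.$$

Let $\hat y_1=0$, and let $s_t$ be the largest power of two at most $\beta h_t$. For $t=2,\dots,N$, form the *target* $\bar y_t$, choose a center $c_t$, and round:

$$\bar y_t=y_t+\sum_{2\le j<t}a_{tj}\xi_j,\qquad z_t=\operatorname{round}\Big(\frac{\bar y_t-c_t}{s_t}\Big),\qquad \hat y_t=c_t+s_tz_t,\qquad \xi_t=\frac{\hat y_t-\bar y_t}{h_t}.\tag{2}$$

Each coordinate is rounded at random to an adjacent integer, without bias. Let $\Xi$ be the matrix with columns $\xi_2,\dots,\xi_N$. Whatever centers are chosen,

$$\hat y_t=y_t+\Xi a_t.\tag{3}$$

The reconstruction $\hat x_t$ consists of the first $d$ coordinates of $\hat y_t$.

### 3.4 Local Centers

Call a point $y$ *exposed* against a polytope $K\subset\mathbb R^D$ if

$$\gamma\{q:\ q\cdot y\ge q\cdot u\ \text{ for all }u\in K\}\ge p.$$

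Let $K_t=\operatorname{conv}(\hat y_1,\dots,\hat y_{t-1})$ and $r_t=\operatorname{dist}(\bar y_t,K_t)$. When $\bar y_t$ is exposed against $K_t$, Lemma 3 below gives two ways to describe a center within $C(r_t+h_t)$ of it.

- **Sparse centers** have the form $c_t=\hat y_{j_0}+\sum_j\lambda_j(\hat y_j-\hat y_{j_0})$, with $O(\log N)$ earlier vectors and floating point coefficients.
- **Enumerated centers** are entries of a list of $C^DN^C$ points determined by $K_t$ and a scale.

Sparse centers follow the idea of LOD. A component in a small local subspace is stored finely, and the remainder is stored coarsely with its own scale. Here the subspace has $O(\log N)$ directions, all spanned by vectors that are already stored.

### 3.5 Indexing and Search Algorithms

**Algorithm 1: Index($\mathbf X$).**

1. Preprocess $\mathbf X$ and compute a certificate.
2. Compute the lift, draw the order and run (2). If no suitable center is found, use $c_t=0$ and mark the attempt as failed.
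3. Write down the order and all $(c_t,s_t,z_t)$. If the attempt failed or exceeds the budget of Theorem 1, return to step 2.

**Algorithm 2: Search($q,S,k$).** Return the $k$ indices $i\in S$ with the largest scores $\hat f_i=q\cdot\hat x_i$. With sparse centers, one ADC pass computes all scores:

$$\hat f_1=0,\qquad \hat f_t=\hat f_{j_0}+\sum_j\lambda_j(\hat f_j-\hat f_{j_0})+s_t\,(q,0)\cdot z_t .$$

## 4 Analysis

We state the results here and give the proofs in the Appendix.

### 4.1 Recall on Every Database

The first lemma takes the place of a margin assumption.

**Lemma 1.** *Fix a certificate of positive volume, $S\subseteq[N]$, $1\le k\le|S|$, $q_0\in\mathbb R^d$ and $\eta>0$. Let $q\sim\mathcal N(q_0,I_d)$ and $\zeta\sim\mathcal N(0,I_{N-1})$ be independent. Adding $\eta\,\zeta\cdot a_i$ to each score $q\cdot x_i$ changes the top-$k$ set of $S$ with probability at most $9k\eta T$.*

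The second shows that the residuals are short compared with the step sizes.

**Lemma 2.** *With probability at least $0.8$ over the order and the rounding, every $\bar y_t$ is exposed against $K_t$, all $\bar y_t$ and $\hat y_t$ have norm at most $4M$, and*

$$\prod_{t=2}^N\Big(1+\frac{r_t}{h_t}\Big)\le(160e)^N.$$

The dual solution of (1) is a Markov chain on the database with small drift. Its Green's functions bound the distances $r_t$. Their product is the reciprocal of a determinant, and the same reciprocal bounds $\Delta$ from below, up to a factor $2^N$. The scales of the database therefore cancel.

The third lemma supplies the centers.

**Lemma 3.** *Let $K=\operatorname{conv}(u_1,\dots,u_n)\subset\mathbb R^D$.*

*(a) If $y$ is exposed against $K$, some convex combination of $O(\ln(1/p))$ of the $u_j$ lies within $4\operatorname{dist}(y,K)$ of $y$.*

*(b) For every $r>0$, the exposed points within distance $r$ of $K$ can be covered by $26^D/p^2$ balls of radius $r$.*

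Together they give the main result.

**Theorem 1.** *Let $\delta,\tau\in[1/N,1]$. On every database of $N$ distinct vectors in $\mathbb R^d$, Algorithm 1 with enumerated centers has bitrate at most*

$$d\log\frac{\sqrt{\ln N}}{\tau\delta}+C(d+\log N).$$

*For every $\tau$-smooth query, every $S\subseteq[N]$ and every $1\le k\le|S|$, Algorithm 2 returns exactly the top-$k$ set of $S$ with probability at least $1-k\delta$. The probability is over the indexing and the query noise.*

*With sparse centers, the same holds with $\log^2N$ in place of $\log N$. Search then takes $O(d+\log N)$ exact arithmetic operations per vector, and indexing a rational database takes expected polynomial time.*

Two comments on the query model:

- The index does not depend on $q_0$. The guarantee therefore holds for every mixture of smooth queries, including queries clustered around the database.
- Some smoothness is necessary. For $d\ge5$, intersections of $N-1$ halfspaces in $\mathbb R^{d-1}$ shatter a set $Z$ of size $\Omega(dN\log N)$ [8]. With $x_N=0$ and queries $(z,1)$, any subset of $Z$ can be the set on which $x_N$ wins. A scheme with recall $3/4$ on every fixed query must approximate each subset within Hamming distance $|Z|/4$. This takes $\Omega(\log N)$ bits per dimension.

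### 4.2 Asymptotically Optimal Bitrate

**Theorem 2.** *Let $N\ge C$, $d\ge C\ln N$ and $1/N\le\delta\le1$. Draw the database as $N$ independent uniform unit vectors. Suppose that, with probability at least $1/2$ over the database, a scheme returns the maximizer of an isotropic query with probability at least $1-\delta$. Then its bitrate is at least*

$$d\Big[(1-C\delta)\log\frac{\sqrt{\ln N}}{\delta}-C\Big].$$

The search algorithm is arbitrary and need not reconstruct any vectors. The factor $\sqrt{\ln N}$ comes from the alignment between a query and its best match, which [25] studied for partition centers.

**Corollary.** *For $N\ge C$, $d\ge C\ln N$ and $1/N\le\delta\le1/\ln\ln N$, the fewest bits per dimension that give recall $1-\delta$ for isotropic queries on every database is*

$$\tfrac12\log\ln N+\log(1/\delta)\pm O(1).$$

*For each sufficiently small fixed $\delta$, it is $\Theta(\log\log N)$.*

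## 5 Conclusion

We determined the worst-case bitrate of exact MIPS for isotropic queries, at high recall, up to a constant number of bits per dimension. Local centers and correlated errors make every database as cheap as a random one. We have not optimized the constants or tested the scheme on data. The exact additive constant and the optimal dependence on $\tau$ remain open. So does non-exhaustive search at this bitrate, since a center may refer to vectors in other partitions.

## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.

[2] S. Arya, G. da Fonseca, and D. Mount. Economical convex coverings and applications. *SODA*, 2023.

[3] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[4] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

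[5] K. Ball. Shadows of convex bodies. *Trans. Amer. Math. Soc.*, 1991.

[6] K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[7] J. Chee, Y. Cai, V. Kuleshov, and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

[8] M. Csikós, N. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

[9] I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

[10] M. Douze, A. Sablayrolles, and H. Jégou. Link and code: Fast indexing with graphs and compact regression codes. *CVPR*, 2018.

[11] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. *SIGMOD*, 2024.

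[12] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] R. Guo et al. Accelerating large-scale inference with anisotropic vector quantization. *ICML*, 2020.

[15] P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. *COLT*, 2018.

[16] A. Ingber, T. Courtade, and T. Weissman. Compression for quadratic similarity queries. *IEEE Trans. Inf. Theory*, 2015.

[17] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE TPAMI*, 2011.

[18] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[19] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

[20] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

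[21] O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication I. arXiv:2601.17187, 2026.

[22] M. Pilanci and M. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*, 2015.

[23] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge, 2014.

[24] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[25] X. Wu, R. Guo, S. Kumar, and D. Simcha. Local orthogonal decomposition for maximum inner product search. arXiv:1903.10391, 2019.

[26] W. Xiao and X. Cao. When does low-bit quantization preserve the decisions of vector search? arXiv:2609.09854, 2026.

[27] L. Zhou, A. Zirilli, D. Solombrino, R. Dessì, and E. Rodolà. The undetected damage of quantization on retrieval and how to fix it. arXiv:2609.24322, 2026.

## 6 Appendix

We use three standard facts. Here $g$ is a standard Gaussian vector and $|\cdot|$ denotes the volume of a body.

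- **Isoperimetry and concentration** [18]. For Borel $E$ and $s\ge0$, $\gamma(E+sB)\ge\Phi(\Phi^{-1}(\gamma(E))+s)$. For 1-Lipschitz $F$, $\Pr\{F(g)\ge\mathbb EF(g)+s\}\le e^{-s^2/2}$.
- **Gordon's inequality** [12]. For a closed set $E$ of unit vectors and a standard Gaussian matrix $G$ with $m$ rows, $\mathbb E\min_{u\in E}\|Gu\|\ge\sqrt{m-1}-\mathbb E\max_{u\in E}g\cdot u$.
- **Santaló's inequality** [23]. A symmetric convex body $E$ and its polar satisfy $|E|\,|E^\circ|\le|B|^2$.

We also compare the rounding errors with Gaussian errors. Given the certificate, the lift and the order, every nonnegative convex $F$ satisfies

$$\mathbb EF(\Xi)\le\mathbb EF(2\beta G),\tag{4}$$

where $G$ is a standard Gaussian matrix. Indeed, each entry of $\Xi$ lies in $[-\beta,\beta]$ and has mean zero given the earlier entries. Replacing the last entry by an independent random sign times $\beta$ cannot decrease $\mathbb EF$. By Jensen's inequality, neither can replacing that by $2\beta g_1$, since $\mathbb E|2g_1|\ge1$. Repeating this from the last entry to the first gives (4).

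### 6.1 Proof of Lemma 1

We may assume $\eta T\le1$. All indices range over $S$. For $b\in\mathbb R^S$, let $U_i(b)$ be the set of $q$ for which at most $k-1$ indices $j\ne i$ satisfy

$$q\cdot x_j+b_j\ge q\cdot x_i+b_i+\eta\sigma_{ij}.$$

Let $q\in U_i(b)$ and $q'=q+\eta v_i$. For each of the remaining $j\neq i$, (1) gives

$$q'\cdot x_i+b_i-\eta\Psi_i>q'\cdot x_j+b_j-\eta\Psi_j.$$

Hence no point lies in more than $k$ of the sets $U_i(b)+\eta v_i$. Changing variables in each set and applying Jensen's inequality,

$$\sum_i\Pr\{q\in U_i(b)\}\le k\,\mathbb E\max_ie^{\eta g\cdot v_i}\le k\big(Ne^{T^2/2}\big)^{\eta/T}\le ke^{\eta T}\le k+2k\eta T.\tag{5}$$

Now fix a $q$ with distinct scores, and put $b_i(\zeta)=\eta\,\zeta\cdot a_i$. Let $E_i$ be the set of $\zeta$ for which at most $k-1$ other perturbed scores are at least that of $i$. Write $\pi_i=\gamma(E_i)$, so that $\sum_i\pi_i=k$.

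Moving $\zeta$ by distance at most one changes $b_i-b_j$ by at most $\eta\sigma_{ij}$. So $\zeta\in E_i+B$ implies $q\in U_i(b(\zeta))$. By log-concavity of $\Phi$ and $1-\Phi$,

$$\Phi(s+1)-\Phi(s)\ge\tfrac23\min\{\Phi(s),1-\Phi(s)\}.$$

Isoperimetry therefore gives

$$\tfrac23\sum_i\min\{\pi_i,1-\pi_i\}\le\sum_i\Pr_\zeta\{q\in U_i(b(\zeta))\}-k.\tag{6}$$

Let $I$ be the true top-$k$ set. An index $j\notin I$ overtakes an index $i\in I$ with probability less than $1/2$, so $\pi_j>3/4$ and $\pi_i<1/4$ cannot both hold. Thus either all $j\notin I$ have $\pi_j\le3/4$, or all $i\in I$ have $\pi_i\ge1/4$. In both cases, the probability that the set changes is at most

$$\sum_{j\notin I}\pi_j=\sum_{i\in I}(1-\pi_i)\le3\sum_i\min\{\pi_i,1-\pi_i\}.$$

Average (6) over $q$ and apply (5) for each fixed $\zeta$. This gives the bound $3\cdot\frac32\cdot2k\eta T$. ∎

### 6.2 Proof of Lemma 2

**Step 1: the dual solution.** Let $e_1,\dots,e_{N-1}$ be the standard basis, $e_N=0$ and $e_{ij}=e_i-e_j$. Up to a rigid motion, a certificate has $a_i=Ae_i$ with $A\succeq0$, and its volume is $\det A$. The constraints (1) are convex in $(A,v,\Psi)$, and the feasible set is compact once $\Psi_N=0$. The point

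$$A=I/(4M),\qquad v_i=x_i/M,\qquad \Psi_i=\|x_i\|^2/(2M)\tag{7}$$

is strictly feasible. So there are multipliers $w_{ij}\ge0$, satisfying complementary slackness, such that an optimal certificate $(A_*,v^*,\Psi^*)$ maximizes

$$\ln\det A+\sum_{i\ne j}w_{ij}\big(\Psi_j-\Psi_i+v_i\cdot(x_i-x_j)-\|Ae_{ij}\|\big)$$

over $A\succ0$, $\|v_i\|\le1$ and all $\Psi$.

Define $(Lf)_i=\sum_jw_{ij}(f_i-f_j)$ for scalar or vector valued $f$. Optimality in $\Psi$ gives $\sum_jw_{ij}=\sum_jw_{ji}$, so $L$ has zero row and column sums. Optimality in $v$ gives $v_i^*\cdot(Lx)_i=\|(Lx)_i\|$.

Put $\sigma^*_{ij}=\|A_*e_{ij}\|$ and $Q=\sum w_{ij}e_{ij}e_{ij}^\top/\sigma_{ij}^*$. Optimality in $A$ gives $A_*Q+QA_*=2A_*^{-1}$, whose unique solution is $Q=A_*^{-2}$. For the unit vectors $u_{ij}=A_*e_{ij}/\sigma^*_{ij}$, this says

$$\sum_{i\ne j}w_{ij}\sigma^*_{ij}\,u_{ij}u_{ij}^\top=I.\tag{8}$$

The trace of (8) and complementary slackness give the first relation below. The second holds for the certificate we actually use, by summing (1) with weights $w_{ij}$:

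$$\sum_i\|(Lx)_i\|=N-1,\qquad \sum_{i\ne j}w_{ij}\sigma_{ij}\le N-1.\tag{9}$$

By (8), the support of $w$ is connected. Since $w$ is balanced, its support is strongly connected. Hence every proper principal submatrix of $L$ has an entrywise nonnegative inverse. All principal minors of order $N-1$ are equal, because the row and column sums vanish. Let $L'$ be the submatrix on $[N-1]$.

Apply the Cauchy–Binet formula to (8), with $J$ ranging over sets of $N-1$ ordered pairs. Since $|\det u_J|\le1$ and $|\det e_J|\in\{0,1\}$,

$$1\le\sum_J|\det u_J|\prod_Jw_{ij}\sigma^*_{ij}=\det A_*\sum_J(\det e_J)^2\prod_Jw_{ij}=\det A_*\cdot\det(L'+L'^\top).$$

Adding a skew-symmetric matrix to a positive definite one cannot decrease its determinant. Thus $\det(L'+L'^\top)\le2^{N-1}\det L'$, and

$$\Delta\det L'\ge2^{-N}.\tag{10}$$

**Step 2: the lift has small drift.** The convex set $P_i$ has measure at least $e^{-T^2/2}$, so it contains a point $\mu_i$ with $\|\mu_i\|\le T$. Let $v_i'=v_i+\mu_i/T$. Then $\|v_i'\|\le2$ and

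$$\psi_j-\psi_i\ge v_i'\cdot(x_j-x_i).\tag{11}$$

It follows that $(L\psi)_i\le2\|(Lx)_i\|$. The numbers $(L\psi)_i$ sum to zero, so (9) gives $\sum_i|(L\psi)_i|\le4N$. Consequently the weights

$$m_i=\|(Ly)_i\|+3\sum_jw_{ij}\sigma_{ij}$$

satisfy $\sum_im_i\le8N$. They do not depend on the order or the rounding.

**Step 3: the targets are exposed.** Let $\varepsilon=\beta\sqrt D\le2\varepsilon_0/T$. For a unit vector $u$, (4) gives

$$\mathbb E\exp\big(\|\Xi u\|^2/(16\varepsilon^2)\big)\le\big(1-1/(2D)\big)^{-D/2}\le\sqrt2.$$

By Markov's inequality and a union bound, with probability at least $0.9$,

$$\|\Xi(a_i-a_j)\|\le\sigma_{ij}/12\quad\text{for all }i,j.\tag{12}$$

Assume (12). For $j<t$ we have $h_t\le\sigma_{tj}$, and $\|\xi_t\|\le\varepsilon\le1/12$. So $\bar y_t-\hat y_j$ differs from $y_t-y_j$ by a vector of norm at most $\sigma_{tj}/6$. Adding (1) for $(i,j)$ and $(j,i)$ gives $\sigma_{ij}\le\|x_i-x_j\|\le M$, and (11) gives $\|y_t\|\le3M$. The norm bounds of the lemma follow.

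For $q\in P_t$ and $s\in[0,T]$, let $\tilde q=(q+Tv_t+sv_t',\,T+s)$. The definition of $P_t$, together with (1) and (11), gives

$$\tilde q\cdot(y_t-y_j)\ge T\sigma_{tj}\quad\text{for all }j.$$

By Cauchy–Schwarz, $\gamma(P_t+u)\ge\gamma(P_t)^2e^{-\|u\|^2}$, which is at least $e^{-10T^2}$ when $\|u\|\le3T$. The last coordinate falls in $[T,2T]$ with probability at least $\frac12e^{-2T^2}$. So the vectors $\tilde q$ fill a set of measure at least $\frac12e^{-12T^2}$.

A perturbation of norm at most $\sigma_{tj}/6$ changes the inner product by more than $T\sigma_{tj}$ on a set of measure at most $e^{-18T^2}$. Removing at most $N$ such sets leaves measure at least $p$. Hence $\bar y_t$ is exposed.

**Step 4: the distances.** Fix $t\ge2$ and let $\Gamma^t$ be the inverse of the submatrix of $L$ on $\{t,\dots,N\}$. For every $f$,

$$\sum_{j\ge t}\Gamma^t_{tj}(Lf)_j=f_t-\sum_{i<t}\lambda_if_i,\qquad \lambda_i=\sum_{j\ge t}\Gamma^t_{tj}w_{ji}\ge0.$$

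Taking $f$ constant shows that $\sum\lambda_i=1$. So the distance from $f_t$ to the convex hull of its predecessors is at most $\sum_j\Gamma^t_{tj}\|(Lf)_j\|$. Apply this to $f=a$ and $f=\hat y$, and use $\|\bar y_t-\hat y_t\|\le h_t$. Under (12), this gives

$$r_t+h_t\le\sum_{j\ge t}\Gamma^t_{tj}m_j=\Gamma^t_{tt}Z_t,\qquad Z_t=\sum_j\phi_t(j)m_j,$$

where $\phi_t(j)=\Gamma^t_{tj}/\Gamma^t_{tt}$ for $j\ge t$ and $\phi_t(j)=0$ for $j<t$. By Cramer's rule the diagonal entries telescope:

$$\prod_{t\ge2}\Gamma^t_{tt}=1/\det L'.$$

The function $\phi_t$ is the unique solution of $(L^\top\phi)_j=0$ for $j>t$ that equals the indicator of $t$ on $[t]$. Condition on the set of the first $t$ vectors. Each of them is equally likely to come last. The $t$ corresponding functions sum to the constant $1$, because $L^\top\mathbf 1=0$. Hence $\mathbb EZ_t\le8N/t$.

With probability at least $0.9$, therefore, $\sum_{t\ge2}tZ_t\le80N(N-1)$. The AM–GM inequality then gives $\prod Z_t\le(80N)^{N-1}/N!\le(80e)^N$. Finally, by (10),

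$$\prod_{t\ge2}\frac{r_t+h_t}{h_t}\le\frac{\prod_tZ_t}{\Delta\det L'}\le(160e)^N.\qquad∎$$

### 6.3 Proof of Lemma 3

**(a)** We may assume that $y$ is not one of the $u_j$. Let $E$ be the set of unit vectors in the cone generated by the $u_j-y$, and let $V$ be the polar cone. Exposure means that $\gamma(V)\ge p$.

For $u\in E$ we have $g\cdot u\le\operatorname{dist}(g,V)$. This distance is 1-Lipschitz and vanishes with probability at least $p$, so its mean is at most $\sqrt{2\ln(1/p)}$. Take a Gaussian matrix $G$ with $m=\lceil C\ln(1/p)\rceil$ rows. By Gordon's inequality and concentration, with probability at least $3/4$, $\|Gu\|\ge\frac12\sqrt m\|u\|$ throughout the cone.

Let $u_*$ be the shortest vector in $K-y$. By Markov's inequality, $\|Gu_*\|\le2\sqrt m\|u_*\|$ with probability at least $3/4$. By Carathéodory's theorem in $\mathbb R^m$, some convex combination $u$ of at most $m+1$ vectors $u_j-y$ has $Gu=Gu_*$. When both events hold, $\|u\|\le4\|u_*\|$.

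**(b)** Let $H(q)=\max_{u\in K}q\cdot u$. Let $Y$ be a finite $r$-separated set of exposed points within distance $r$ of $K$. It suffices to show that $\#Y\le26^D/p^2$.

Every $y\in Y$ satisfies $q\cdot y\le H(q)+r\|q\|$ for all $q$. Define

$$V_y=\{q\in B:\ q\cdot y\ge H(q)\},\qquad S_q=\{e\in B:\ H(q+e)+H(q-e)\le2H(q)+2r\}.$$

The set $V_y$ is convex, with $|V_y|\ge p|B|$. The set $S_q$ is a symmetric convex body. If $q+e$ and $q-e$ lie in $V_y$, then $q\in V_y$ and $e\in S_q$. Hence

$$\int_{V_y}|S_q|\,dq\ge2^{-D}p^2|B|^2.\tag{13}$$

If $q\in V_y\cap V_{y'}$ and $e\in S_q$, then

$$e\cdot(y-y')=(q+e)\cdot y+(q-e)\cdot y'-q\cdot y-q\cdot y'\le6r.$$

So the points $y\in Y$ with $q\in V_y$ lie in a translate of $6rS_q^\circ$. Since $B\subseteq S_q^\circ$, packing balls of radius $r/2$ bounds their number by $13^D|S_q^\circ|/|B|$. By Santaló's inequality this is at most $13^D|B|/|S_q|$. Summing (13) over $Y$ gives $\#Y\cdot2^{-D}p^2\le13^D$. ∎

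### 6.4 Proof of Theorem 1

By concentration, $\Pr\{\|q\|>R\}\le e^{-2T^2}\le\delta/100$.

**Preprocessing.** Let $m=(Nd)^{10}$ and $u_{ij}=(x_i-x_j)/\|x_i-x_j\|_\infty$. Let $n_{ij}$ be an integer vector nearest to $mu_{ij}$. The linear system

$$\|x_i'-x_j'-t_{ij}n_{ij}\|_\infty\le t_{ij},\qquad t_{ij}\ge1\qquad(i<j)$$

is feasible, with $x'$ a large multiple of $x$. Its coefficients are integers bounded by $m$, so it has a rational solution of size polynomial in $Nd$ [13]. Clearing denominators gives an integer solution.

Each $x_i'-x_j'$ is a positive multiple of a vector within $2\sqrt d/m$ of $u_{ij}$. If $\|q\|\le R$, the pair changes order only when $|q\cdot u_{ij}|\le2R\sqrt d/m$. This has probability at most $2R\sqrt d/m$. Since $R\le3N\sqrt d$, replacing $x$ by $x'$ preserves the entire ranking with probability at least $1-\delta/4$.

**Bitrate.** Assume the conclusion of Lemma 2. By (7), $\Delta\ge\frac12(4M)^{1-N}$, and every $h_t$ is at most $M$. Thus $|\log h_t|\le(Nd)^C$, and each exponent below takes $O(\log(Nd))$ bits.

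For an enumerated center, store the least power of two $r\ge r_t+h_t$. Then store the index of a ball containing $\bar y_t$ in a cover from Lemma 3(b), fixed in advance for each $(K_t,r)$. This takes $O(d+\log N)$ bits.

For a sparse center, take the combination $\sum\lambda_j\hat y_j$ from Lemma 3(a). The directions in $B$ that expose $\bar y_t$ form a convex body of volume at least $p|B|$ and surface area at most $D|B|$. The inradius of a convex body is at least its volume divided by its surface area, so this body contains a ball of radius $p/D$. The center $u$ of that ball satisfies

$$u\cdot(\bar y_t-\hat y_j)\ge(p/D)\|\bar y_t-\hat y_j\|\quad(j<t).$$

Averaging gives $\sum\lambda_j\|\bar y_t-\hat y_j\|\le4r_tD/p$. If $\hat y_{j_0}$ is the earlier vector nearest to $\bar y_t$, then

$$\sum_j\lambda_j\|\hat y_j-\hat y_{j_0}\|\le8r_tD/p.$$

In $\hat y_{j_0}+\sum\lambda_j(\hat y_j-\hat y_{j_0})$, drop the coefficients below $h_t/(NM)$ and round the others to relative accuracy $p/D$. The center moves by $O(r_t+h_t)$. Its description takes $O(\log N\log(Nd))=O(d+\log^2N)$ bits.

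With either kind of center,

$$\|z_t\|_1/D\le\|z_t\|/\sqrt D\le C(1+r_t/h_t)/\varepsilon,\qquad \varepsilon=\beta\sqrt D.$$

Let $\ell_t$ be the least nonnegative integer with $2^{\ell_t}\ge\|z_t\|_1/D$, and store it in unary. For each coordinate, store its sign, its lowest $\ell_t$ bits, and the remaining quotient in unary. This takes at most $(D+1)(\ell_t+3)$ bits. By Lemma 2, $\sum\ell_t\le N\log(1/\varepsilon)+CN$. Moreover,

$$\frac1\varepsilon\le\frac{CT}{\tau\delta}\Big(1+\frac{2T}{\sqrt D}\Big),\qquad (D+1)\log\Big(1+\frac{2T}{\sqrt D}\Big)=O(d+\log N).$$

Adding $O(\log N)$ bits per vector for the order, and using $\tau\delta\ge N^{-2}$, gives the stated budgets. Each attempt is therefore accepted with probability at least $0.8$.

**Recall.** Consider one attempt, without conditioning on acceptance, and set $\eta=4\beta R$. Fix a $q$ with distinct scores and $\|q\|\le R$. Let $I$ be its top-$k$ set in $S$, and define

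$$E=\{u:\ q\cdot x_i+u\cdot a_i\ge q\cdot x_j+u\cdot a_j\ \text{ for all }i\in I,\ j\in S\setminus I\}.$$

This convex set has the origin in its interior. Let $F(u)=\inf\{s>0:u\in sE\}$ be its gauge, and let $\theta(q)=\Pr\{\eta\zeta\notin E\}$.

By (3), search can fail only if $F(u)\ge1$ for $u=\Xi^\top(q,0)$. By (4) and $\|q\|\le R$, this has probability at most

$$\mathbb E(F(2u)-1)_+\le\mathbb E(F(\eta\zeta)-1)_+=\int_1^\infty\Pr\{\eta\zeta\notin sE\}\,ds.$$

We claim that the failure probability is at most $4\theta(q)$. This is immediate if $\theta=0$ or $\theta>1/4$. Otherwise write $\theta=1-\Phi(\alpha)$, with $\alpha>1/2$. The set $E/\eta$ contains $\alpha B$, since otherwise it would lie in a halfspace of measure less than $\Phi(\alpha)$. Hence $sE/\eta\supseteq E/\eta+(s-1)\alpha B$. By isoperimetry, the integrand is at most

$$1-\Phi(s\alpha)\le\theta e^{-\alpha^2(s-1)}.$$

The integral is at most $\theta/\alpha^2$, which proves the claim.

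By Lemma 1, the error probability of one attempt is at most $36k\eta T+\delta/100\le k\delta/4$. Conditioning on acceptance, which has probability at least $1/2$, at most doubles it. With the preprocessing error, the total is at most $k\delta$.

**Running time.** The search bound is immediate from Algorithm 2. For indexing a rational database with sparse centers, we check each step.

- Preprocessing is a linear program.
- With $\Psi_N=0$, the tuples $(A,v,\Psi,s)$ satisfying (1), $A\succeq0$ and $0\le s\le(\det A)^{1/(N-1)}$ form a convex body with an exact membership test. It lies in a ball of radius $2^{\mathrm{poly}(Nd)}$, and (7) gives an explicit inner ball of radius $2^{-\mathrm{poly}(Nd)}$. The ellipsoid method [13, §4.3] finds a certificate of at least half the maximum volume.
- For the offsets, draw polynomially many Gaussian samples and assign equally many to each $x_i$, maximizing the total inner product. The dual variables of this linear program give cells that each contain at least a fraction $1/N$ of the samples. Intersections of $N$ halfspaces have VC dimension $O(Nd\log N)$. So all cells have measure at least $1/(2N)$ with probability $0.99$.
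- The proof of Lemma 3(a) uses a convex quadratic program, a random matrix and a basic solution of a linear system. It succeeds with probability at least $1/2$, so $O(\log N)$ trials per vector all but ensure success, with total failure probability at most $0.01$.
- The recursion (2) needs only $a_{tj}/h_j$ and $h_t^2$. These are the rational entries of the $LDL^\top$ factorization of the Gram matrix of $a_2,\dots,a_N$.

Truncating the Gaussian samples to polynomially many bits affects only the constants. Each attempt takes expected polynomial time and is still accepted with probability at least $1/2$. ∎

### 6.5 Proof of Theorem 2

Let $f_{\mathbf X}(q)$ be the maximizer, and let $\rho(\mathbf X,\mathbf X')=\gamma\{f_{\mathbf X}\ne f_{\mathbf X'}\}$. We show that a typical database is close in $\rho$ to very few others.

**Step 1: regular databases.** Let $\kappa=1/(100N)$. Choose $\alpha$ so that each cone $W_i=\{q:q\cdot x_i\ge\alpha\|q\|\}$ has measure $\kappa$. If $dt^2/2=0.99\ln N$, then

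$$\Pr\{g_1\ge t\|g\|\}\ge\Pr\{g_1\ge1.001t\sqrt d\}-\Pr\{\|g\|>1.001\sqrt d\}>\kappa.$$

Thus $d\alpha^2/2\ge0.99\ln N$. For distinct indices, write $\omega_{ij}=\gamma(W_i\cap W_j)$ and $\omega_{ijl}=\gamma(W_i\cap W_j\cap W_l)$. Call a pair *heavy* if $\omega_{ij}\ge\kappa^2/2$. Call $\mathbf X$ *regular* if:

1. $|x_i\cdot x_j|\le0.01$, $\omega_{ij}\le N^{-1.9}$ and $\omega_{ijl}\le N^{-2.9}$ for all distinct $i,j,l$;
2. for each $i$, the heavy pairs containing $i$ have $\sum_j\omega_{ij}\ge N\kappa^2/4$;
3. each heavy pair has $\sum_l\omega_{ijl}\le\omega_{ij}/50$.

A random database is regular with probability at least $3/4$. Indeed, the cap bound $\Pr\{g_1\ge t\|g\|\}\le e^{-dt^2/2}$ shows that each pair violates $|x_i\cdot x_j|\le0.01$ with probability at most $N^{-3}$. Applied to sums of two or three nearly orthogonal vectors, it gives the rest of condition 1.

For conditions 2 and 3, condition on $x_i$ and on $(x_i,x_j)$ respectively. The variables $\omega_{ij}$ and $\omega_{ijl}$ are then independent over the remaining index, with means $\kappa^2$ and $\kappa\omega_{ij}$. Discard values above $N^{-1.9}$ and $N^{-2.9}$, and in condition 2 discard pairs that are not heavy. In condition 2 this leaves mean at least $0.4\kappa^2$. Hoeffding's inequality bounds each failure probability by $\exp(-\Omega(N^{0.8}))$.

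**Step 2: one pair.** Fix a regular $\mathbf X$ and a heavy pair $\{i,j\}$. Let $\nu$ be $\gamma$ conditioned on $W_i\cap W_j$. Write $q=z+su$, where $u$ is the unit vector along $x_i-x_j$ and $z\perp u$. A superscript $\perp$ denotes the component orthogonal to both $x_i$ and $x_j$. We need two estimates, for $H=C/\sqrt{\ln N}$ and every vector $n$:

$$\nu\{|s|>H\}\le0.01,\qquad \nu\{|z\cdot n|<\|n^\perp\|/C\}\le0.01.\tag{14}$$

For the first, let $a=\|x_i+x_j\|/2$ and $b=\|x_i-x_j\|/2$, both in $[0.70,0.72]$. Under $\nu$, the density of $|s|/\|q\|$ at $t\ge0$ is proportional to

$$\int_0^\infty\Big(1-\Big(\frac{\alpha+bt}{a}+r\Big)^2-t^2\Big)_+^{(d-4)/2}dr.$$

Increasing $t$ by $h$ lowers the expression inside the positive part by at least $2\alpha h$. So $\nu\{|s|>h\|q\|\}\le e^{-(d-4)\alpha h}$. The law of $\|q\|$ is unchanged by the conditioning, and $\alpha\sqrt d\ge\sqrt{\ln N}$. The first estimate follows.

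For the second, condition on $q-q^\perp$ and $\|q^\perp\|$. Then $z\cdot n$ is a constant plus $q^\perp\cdot n^\perp$. The direction of $q^\perp$ is uniform, so its coordinate along $n^\perp$ has density at most $C\sqrt d$. Also $\|q^\perp\|\ge\sqrt d/2$, except with $\nu$-probability at most $2e^{-\Omega(d)}/\kappa^2$. This proves (14).

Let $Q_{ij}$ consist of those $z+su\in W_i\cap W_j$ with $|s|\le H$ for which $x_i$ and $x_j$ strictly beat all other vectors at both $z+su$ and $z-su$. This set is convex and symmetric in $s$. By condition 3 and (14), $\nu(Q_{ij})\ge0.95$. Different pairs give disjoint sets.

For a second database $\mathbf X'$ of distinct unit vectors, put $\delta_{ij}=\nu(Q_{ij}\cap\{f_{\mathbf X}\ne f_{\mathbf X'}\})$. Then

$$\sum_{\{i,j\}\text{ heavy}}\omega_{ij}\delta_{ij}\le\rho(\mathbf X,\mathbf X').\tag{15}$$

Let $n$ be the unit vector along $x_i'-x_j'$. On $Q_{ij}$, the maximizers differ whenever $|s|<|z\cdot n|$ and $s$ has the sign opposite to $z\cdot n$. Given $z$ and $q\in Q_{ij}$, the variable $s$ is a Gaussian restricted to a symmetric subinterval of $[-H,H]$. By (14),

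$$\delta_{ij}\ge0.45\min\{1,\ \|n^\perp\|/(CH)\}.$$

In particular,

$$\delta_{ij}\le0.2\quad\Longrightarrow\quad\|(x_i'-x_j')^\perp\|\le C\delta_{ij}/\sqrt{\ln N}.\tag{16}$$

**Step 3: counting.** Suppose $\rho(\mathbf X,\mathbf X')\le2\delta$. Let $\bar\delta_i$ be the $\omega$-weighted average of $\delta_{ij}$ over the heavy pairs containing $i$. By condition 2 and (15), $\sum_i\bar\delta_i\le C\delta N$.

The heavy partners of $i$ with $\delta_{ij}\le2\bar\delta_i$ carry at least half of this weight. By condition 1, there are at least $N^{0.8}$ of them. Some set $J$ of $\lceil\sqrt N\rceil$ indices contains such a partner $j(i)$ for every $i$, since a random set fails with probability at most $N\exp(-N^{0.3})$.

Let $I=\{i\notin J:\bar\delta_i\le0.1\}$ and $\ell_i=1+\lfloor\bar\delta_i/\delta\rfloor$. Then $\#I\ge(1-C\delta)N-\lceil\sqrt N\rceil$ and $\sum\ell_i\le CN$. By (16),

$$\|(x_i'-x_{j(i)}')^\perp\|\le C\ell_i\delta/\sqrt{\ln N}\qquad(i\in I),\tag{17}$$

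where the projection is the one belonging to the pair $\{i,j(i)\}$.

There are at most $N^{CN}\le C^{Nd}$ choices of $(J,I,j(\cdot),\ell)$. Fix one, draw $\mathbf X'$ at random, and condition on its vectors in $J$. The projection of a uniform unit vector onto a subspace of codimension two is uniform in the unit ball of that subspace. So (17) has probability at most $\prod_{i\in I}(C\ell_i\delta/\sqrt{\ln N})^{d-2}$.

Put $\Lambda=\log(\sqrt{\ln N}/\delta)\le2\log N$. Using $\prod\ell_i\le C^N$, $\Lambda=O(d)$ and $\Lambda=O(\sqrt N)$, we obtain

$$\Pr_{\mathbf X'}\{\rho(\mathbf X,\mathbf X')\le2\delta\}\le2^{-Nd[(1-C\delta)\Lambda-C]}.\tag{18}$$

Say that a string *serves* a database if searching it gives recall at least $1-\delta$. Every database on which the scheme succeeds is served by some string. Two databases served by the same string are within $2\delta$ of each other in $\rho$. Hence a string that serves a regular database serves a set of measure at most the right side of (18). The regular databases on which the scheme succeeds have measure at least $1/4$. The number of strings is therefore at least $\frac14\,2^{Nd[(1-C\delta)\Lambda-C]}$, which proves the theorem. ∎
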